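# The Gap between the Radius of Robust Feasibility and the Consistency Radius for Mixed-Integer Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The radius of robust feasibility (RRF) of a mixed-integer linear problem (MIP) measures how far the data can vary before no single point satisfies all perturbed systems. The consistency radius measures how far they can vary before some perturbed system is infeasible. For linear problems the two radii agree. We determine how far apart they can be for MIPs whose uncertain constraints share a convex and compact uncertainty set with zero in its interior, and in which only restrictions on binary variables are safe. For $q$ general integer and $p$ continuous variables with $q+p\ge1$, let $\theta=q+1+\min\{p,1\}$. We construct MIPs with bounded data and $O(\log\theta)$ binary variables whose consistency radius $\kappa$ tends to zero and whose RRF is $O(\kappa^\theta)$. We then show that, for normalized data, the RRF is always at least $\kappa^\theta$ times a constant depending only on the dimension and the uncertainty set. Hence, the exponent $\theta$ is exact. If nothing is safe and $\theta\ge10$, the optimal exponent lies between $\theta-3-\lceil\log_2\theta\rceil$ and $\theta$.

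**Key words:** Robust optimization, Mixed-integer programming, Robust feasibility, Distance to infeasibility

## 1. Introduction

Robust optimization asks for decisions that remain feasible for all data in a prescribed uncertainty set, see Ben-Tal et al. (2009). If this set is too large, no such decision exists. The radius of robust feasibility (RRF) is the scaling factor of the set at which this happens. A second measure of tolerance is the consistency radius, or distance to infeasibility. It is the scaling factor up to which every perturbed system has a solution, which may now depend on the perturbation.

For continuous problems, both quantities are well understood. Renegar (1994) uses the distance to infeasibility to bound the size and the sensitivity of solutions of linear problems (LPs). Cánovas et al. (2005) derive a formula for it for linear semi-infinite systems. Goberna et al. (2014, 2015) obtain their formulas for the RRF under ball uncertainty by showing that it equals this distance. The identity is related to the equivalence of static and adjustable robust optimization under constraint-wise uncertainty, see Ben-Tal et al. (2004) and Marandi and den Hertog (2018). When the coefficients of the variables are uncertain, these results rely on convexity.

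Liers et al. (2022) introduce the RRF for MIPs and name the consistency radius as its motivation. They compare the RRF of a MIP with that of its LP relaxation, include safe constraints and variables, and give algorithms. They do not study whether the RRF of a MIP still reflects its distance to infeasibility. This matters for interpreting the computed values. A tiny RRF may mean that the model is almost infeasible, or only that its solution has to change with the data. We are not aware of a published quantitative comparison of the two radii for MIPs.

We provide such a comparison for a common uncertainty set with zero in its interior. Let $q$ and $p$ be the numbers of general integer and continuous variables, and let $\theta=q+1+\min\{p,1\}$. This paper makes three contributions.

(i) For $q+p\ge1$, we construct MIPs with bounded data whose consistency radius is at least of order $M^{-1}$ and whose RRF is at most of order $M^{-\theta}$ as $M\to\infty$. They use $3+\lceil\log_2\theta\rceil$ binary variables, whose bounds are the only safe constraints. This is our main result, see Section 3.

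(ii) In the same section, we show that for $\theta\ge10$ the exponent $\theta-3-\lceil\log_2\theta\rceil$ is reached without any safe constraint. This includes pure integer problems. Thus, no power law with a dimension-independent exponent links the two radii.

(iii) In Section 4, we prove the reverse inequality with exponent $\theta$, so the construction in (i) is optimal. In the setting of (ii), a logarithmic additive gap remains.

The construction uses a geometric chain of equations, as is common in lower bounds for integer programming, see, e.g., Berndt et al. (2020). It selects neighboring indices by a Gray code, an idea taken from Vielma and Nemhauser (2011). The reverse inequality uses Dirichlet's approximation theorem and a basis of maximal volume, as in Awerbuch and Kleinberg (2008). Creating slack first and spending it on rounding is also the principle behind Theorem 2 of Liers et al. (2022).

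## 2. Relations between the RRF of a MIP and Its Consistency Radius

We consider the domain
$$X=Y\times\mathbb Z^q\times\mathbb R^p,\qquad \emptyset\neq Y\subseteq\{0,1\}^s,\qquad n=s+q+p\ge1 .$$
The objective plays no role, so we identify a MIP with its system
$$\sigma_j(x):=\bar b^j-(\bar a^j)^Tx\ge0,\quad j\in J,\qquad x\in X. \tag{P}$$
The set $J$ is finite, (P) is assumed to be feasible, and $\sigma_j$ is called the slack of constraint $j$. Membership in $Y$ is safe, i.e., it is never perturbed. For $s=0$, nothing is safe and we obtain the setting of Section 2 of Liers et al. (2022).

**Assumption 1.** *The uncertainty set $\mathcal U\subset\mathbb R^{n+1}$ is convex and compact, and $0\in\operatorname{int}\mathcal U$.*

A *perturbation of size $\alpha$* replaces each $\sigma_j(x)$ by $\sigma_j(x)-(u^j)^T(x,-1)$ with some $u^j\in\alpha\mathcal U$. The RRF and the consistency radius are
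$$\rho:=\sup\{\alpha\ge0:\text{ some }x\in X\text{ is feasible for all perturbations of size }\alpha\},$$
$$\kappa:=\sup\{\alpha\ge0:\text{ every perturbation of size }\alpha\text{ has a feasible }x\in X\}.$$

By Assumption 1, $\mathcal U$ lies between two balls centered at zero. Replacing it by the unit ball therefore changes both radii by bounded factors and affects no exponent. From now on, $\mathcal U$ is the Euclidean unit ball and $\|\cdot\|$ is the Euclidean or spectral norm. Then,
$$\rho=\sup_{x\in X}\ \min_{j\in J}\ \frac{\sigma_j(x)}{\|(x,-1)\|}. \tag{1}$$
We measure the data by $\Gamma:=\max_{j\in J}\|(\bar a^j,\bar b^j)\|$ and assume $\Gamma>0$.

A robust feasible point solves every perturbed system. Moreover, for any $\delta>0$, a perturbation of size $\Gamma+\delta$ can turn a constraint into $0\le-\delta$. This gives the following.

**Observation 1.** *The inequalities $0\le\rho\le\kappa\le\Gamma$ hold.*

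We call $e>0$ an *admissible exponent* for $X$ if there is a constant $c>0$ such that
$$\rho/\Gamma\ \ge\ c\,(\kappa/\Gamma)^{e}$$
holds for all problems (P) over $X$. For LPs, $\rho=\kappa$ holds and $e=1$ is admissible. One binary variable already changes this.

**Example 1.** Let $M\ge4$ be an integer and consider the two inequalities
$$|t/M-(2\gamma-1)|\le 2/M,\qquad \gamma\in\{0,1\},$$
with $t\in\mathbb Z$ or $t\in\mathbb R$. Every feasible point has $|t|\ge M/2$ and a slack of at most $2/M$. Hence, $\rho\le4/M^2$.

Now take a perturbation of size $1/(2M)$. Let $\delta^-$ and $\delta^+$ be the coefficients of $t$ in the perturbed slacks of the lower and upper inequality. Then $\delta^->0$ and $|\delta^\pm|\le3/(2M)$. Choose $\gamma$ such that $c=2\gamma-1$ satisfies $c(\delta^-+\delta^+)\ge0$, and put $t=c/\delta^-$. This gives $t\delta^--c=0$ and $t\delta^++c\ge0$.

The perturbation of the remaining coefficients costs less than $1/M$, and rounding $t$ costs at most $3/(4M)$. The tolerance $2/M$ covers both losses. Thus, $\kappa\ge1/(2M)$.

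Without Assumption 1, there is no relation between the radii beyond $\rho\le\kappa$.

**Example 2.** Let $X=\{(1,0),(0,1)\}$ and consider the constraint $0\le0$ with the uncertainty set $\{(u,-u,0):|u|\le1\}$. For every $u\in\mathbb R$, one of the two points satisfies $u(x_1-x_2)\le0$, but neither does so for both signs of $u$. Hence, $\rho=0$ and $\kappa=\infty$.

## 3. Construction of MIPs with a Large Gap

Recall that $\theta=q+1+\min\{p,1\}$. We first state the two results of this section.

**Theorem 1.** *Let $q+p\ge1$, $s\ge3+\lceil\log_2\theta\rceil$, and $X=\{0,1\}^s\times\mathbb Z^q\times\mathbb R^p$. There is a constant $C$, depending only on $\theta$, such that for every integer $M\ge4$ some problem (P) over $X$ with rational data and at most $3\theta$ constraints satisfies*
$$1\le\Gamma\le C,\qquad \kappa\ge\frac1{CM},\qquad \rho\le\frac{C}{M^{\theta}}.$$
*In particular, no exponent below $\theta$ is admissible for $X$.*

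**Theorem 2.** *Let $X=\mathbb Z^q\times\mathbb R^p$ and $\theta\ge10$. Then no exponent below $\theta-3-\lceil\log_2\theta\rceil$ is admissible for $X$.*

Both theorems follow from one family of instances. We define it, bound its two radii in separate lemmas, and prove the theorems at the end of the section.

### 3.1. The Instances

Fix integers $r\ge1$, $k\ge0$, and $M\ge2$ with $2^k\ge r$, and put $\varepsilon:=1/(4M)$. The instance has $n=r+k+4$ variables: a vector $z\in\mathbb Z^r$, a scalar $t$, and the *switches* $y=(w,\beta_0,\beta_1,\gamma)$, where $w$ has $k$ entries. Our analysis covers every domain $X$ for $(y,z,t)$ with
$$\{0,1\}^{k+3}\times\mathbb Z^r\times\mathbb Z\ \subseteq\ X\ \subseteq\ \mathbb Z^{k+3}\times\mathbb Z^r\times\mathbb R. \tag{2}$$

With $z_{r+1}:=0$, define
$$\xi_i:=z_i+\frac{t}{32M^i},\qquad i=1,\dots,r+1 .$$
For integral $z$ and every real $t$, we have
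$$\xi_i-M\xi_{i+1}\in\mathbb Z,\qquad i=1,\dots,r. \tag{3}$$

The idea is as follows. By (3), the nominal problem cannot have $\xi_i\approx1/2$ and $\xi_{i+1}\approx0$ at the same time. Its only solutions will have $|\xi_{r+1}|\ge2$, which requires a huge $|t|$. A perturbation can remove these solutions by making $\xi_{r+1}$ independent of $t$, but it is too small to do the same for $\xi_1$. Some $\xi_i$ then moves with $t$ while $\xi_{i+1}$ does not, and this creates a new solution. Further settings of the switches handle perturbations that treat the two sides of a constraint differently.

Choose distinct vertices $v_1,\dots,v_r$ of the cube $[0,1]^k$ such that consecutive ones are adjacent, e.g., the first $r$ words of a Gray code. Consider the faces
$$F_1:=\{v_1\},\qquad F_i:=[v_{i-1},v_i]\quad(2\le i\le r),\qquad F_{r+1}:=\{v_r\}.$$
The vertex $v_i$ belongs to $F_l$ exactly for $l\in\{i,i+1\}$, and $F_i\cap F_{i+1}=\{v_i\}$. For a face $F$, let
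$$D_F(w):=\sum_{l:\ w_l\equiv0\text{ on }F}w_l\ +\sum_{l:\ w_l\equiv1\text{ on }F}(1-w_l).$$
For binary $w$, this affine function is the Hamming distance from $w$ to $F$.

Write $[i]$ for $i \bmod 2$. We define the half-widths
$$\omega_i:=7\big(D_{F_i}(w)+\beta_{[i]}\big)-\beta_{[i+1]}\quad(i\le r),\qquad \omega_{r+1}:=7\big(D_{F_{r+1}}(w)+\beta_{[r+1]}\big),$$
and the centers $c_1:=1/2$ and $c_{r+1}:=3(2\gamma-\beta_{[r]})$. For $2\le i\le r$, let $l$ be the coordinate in which $v_{i-1}$ and $v_i$ differ. The center $c_i$ is whichever of $w_l/2$ and $(1-w_l)/2$ equals $0$ at $v_{i-1}$ and $1/2$ at $v_i$.

Finally, let $G$ consist of the function $2-\beta_0-\beta_1$ and the functions $D_{\{v\}}(w)$ for all vertices $v\notin\{v_1,\dots,v_r\}$. The instance is
$$|\xi_i-c_i|\le\omega_i+\varepsilon,\qquad i=1,\dots,r+1, \tag{4a}$$
$$7g\ge1-\varepsilon,\qquad g\in G. \tag{4b}$$

We call the $i$th constraint in (4a) *window $i$*. It consists of a lower inequality with slack $\omega_i+\varepsilon+(\xi_i-c_i)$ and an upper inequality with slack $\omega_i+\varepsilon-(\xi_i-c_i)$. The constraints (4b) are called *guards*. In total, there are $r+3+2^k$ inequalities. The value $\Gamma$ is at least $1$ and is bounded independently of $M$.

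### 3.2. Bounding the RRF

We first show that every feasible point is far from the origin and almost tight.

**Lemma 1.** *Let $(y,z,t)\in\mathbb Z^{k+3}\times\mathbb Z^r\times\mathbb R$ satisfy (4). Then $|t|\ge64M^{r+1}$, and some slack is at most $\varepsilon$.*

*Proof.* Define the vertex $v$ by setting its $l$th entry to $0$ if $w_l\le0$ and to $1$ otherwise. For every face $F$ containing $v$, all summands of $D_F(w)$ are nonpositive. The guards therefore force $v=v_i$ for some $i\le r$.

Put $a:=\beta_{[i]}$ and $b:=\beta_{[i+1]}$, and let $\chi:=1$ if $i<r$ and $\chi:=0$ if $i=r$. The half-widths are integers and at least $-\varepsilon$, so
$$\omega_i=7(D_{F_i}(w)+a)-b\ge0,\qquad \omega_{i+1}=7(D_{F_{i+1}}(w)+b)-\chi a\ge0. \tag{5}$$
Thus, $7a\ge b$ and $7b\ge\chi a$. This gives $49b\ge\chi b$, hence $b\ge0$ and $a\ge0$.

The guard for $2-\beta_0-\beta_1$ yields $a+b\le1$. Since $b=1$ would imply $a\ge1$, we have $b=0$. The second inequality in (5) now shows
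$$D_{F_{i+1}}(w)=0,\qquad \chi a=0,\qquad \omega_{i+1}=0 .$$
In particular, one inequality of window $i+1$ has slack at most $\varepsilon$.

Suppose that $a=0$. Then (5) also gives $D_{F_i}(w)=0$ and $\omega_i=0$. Every coordinate is fixed on $F_i$ or on $F_{i+1}$, and all the corresponding summands vanish. Hence, $w=v_i$. It follows that $c_i=1/2$ and that $c_{i+1}$ is an integer, namely $0$ if $i<r$ and $6\gamma$ if $i=r$. By (3) and (4a),
$$\tfrac12\le\big|(\xi_i-c_i)-M(\xi_{i+1}-c_{i+1})\big|\le(M+1)\varepsilon<\tfrac12,$$
which is a contradiction.

Consequently, $a=1$, and $\chi a=0$ gives $i=r$. Then $c_{r+1}=3(2\gamma-1)$ has absolute value at least $3$. Window $r+1$ yields $|\xi_{r+1}|\ge3-\varepsilon\ge2$, i.e., $|t|\ge64M^{r+1}$. □

### 3.3. Bounding the Consistency Radius

**Lemma 2.** *Every perturbation of (4) of size $\alpha:=\varepsilon/(16\sqrt n)$ has a feasible point in $\{0,1\}^{k+3}\times\mathbb Z^r\times\mathbb Z$.*

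*Proof.* Let $\sigma_j'$ denote the perturbed slacks. For the lower inequalities of windows $1,\dots,r$, the part of these slacks that depends on $(z,t)$ has the form $(I+E)z+tf$, where
$$\|E\|\le\sqrt r\,\alpha<1,\qquad f_1\ge\frac1{32M}-\alpha>0 .$$
Thus, $d:=(I+E)^{-1}f$ exists and is nonzero.

Let the *drift* $\delta_j$ be the derivative of $\sigma'_j$ in the direction $(y,z,t)=(0,-d,1)$. By the choice of $d$, the lower inequalities of windows $1,\dots,r$ have drift zero. With $\zeta:=z+td$, we have
$$\sigma'_j(y,z,t)=\sigma'_j(y,\zeta,0)+t\delta_j,\qquad j\in J.$$

It suffices to find binary $y$, integral $z$, and real $t$ such that
$$\zeta\in[0,3]^r\qquad\text{and}\qquad\sigma_j(y,\zeta,0)+t\delta_j\ge\varepsilon\quad\text{for all }j\in J. \tag{6}$$
Indeed, then $\|(y,\zeta,0,-1)\|\le3\sqrt n$, so $\sigma_j'(y,z,t)\ge\varepsilon-3\sqrt n\,\alpha=13\varepsilon/16$. Every perturbed coefficient of $t$ has absolute value at most $\varepsilon/8+\alpha\le3\varepsilon/16$. Rounding $t$ to a nearest integer therefore preserves feasibility.

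At the point $(y,\zeta,0)$, we have $\xi_i=\zeta_i$ for $i\le r$ and $\xi_{r+1}=0$. All choices below satisfy $\zeta\in[0,3]^r$, $|c_{r+1}|\le3$, and $|t\delta_j|\le3$ for all $j$. In particular, $|\xi_i-c_i|\le3$ holds for all $i$.

Call a window *open* if $\omega_i\ge6$, and a guard *open* if $g\ge1$. By the bounds just stated, open windows and guards satisfy (6). If $w=v_i$ and $\beta_0+\beta_1\le1$, then all guards and all windows other than $i$ and $i+1$ are open. Unless stated otherwise, we choose $z$ after $t$ such that $\zeta\in[0,1)^r$.

*Case 1: All drifts are zero.* Let $i$ be the largest index with $d_i\ne0$. Set $t=1/(2d_i)$, $w=v_i$, and $\beta_0=\beta_1=\gamma=0$. Then $\omega_i=\omega_{i+1}=0$, $\xi_i=1/2=c_i$, and $\xi_{i+1}=0=c_{i+1}$. Hence, windows $i$ and $i+1$ satisfy (6), and everything else is open.

In the remaining cases, fix an inequality $j^*$ with maximal $|\delta_{j^*}|>0$ and set $|t|=3/|\delta_{j^*}|$. The sign of $t$ is still free.

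*Case 2: $j^*$ belongs to a window $i\le r$.* Then $j^*$ is the upper inequality. Choose the sign such that $t\delta_{j^*}=3$, and set $w=v_i$, $\beta_{[i]}=0$, $\beta_{[i+1]}=1$, and $\gamma=0$. Everything except window $i$ is open. For this window, $\omega_i=-1$ and $c_i=1/2$, so (6) reads
$$-1+(\zeta_i-\tfrac12)\ge0,\qquad -1-(\zeta_i-\tfrac12)+3\ge0 .$$
Both inequalities hold if we choose the integer $z_i$ such that $\zeta_i\in[3/2,5/2]$.

*Case 3: $j^*$ is the guard of some $g\in G$.* Choose the sign such that $t\delta_{j^*}=3$, and set $\gamma=0$. If $g=2-\beta_0-\beta_1$, take $w=v_1$ and $\beta_0=\beta_1=1$. If $g=D_{\{v\}}$, take $w=v$ and $\beta_0=\beta_1=0$. In both cases, $g=0$, and all windows and all other guards are open. For $j^*$, Condition (6) reads $-1+3\ge0$.

*Case 4: $j^*$ belongs to window $r+1$.* Let $\delta^-$ and $\delta^+$ be the drifts of its lower and upper inequality. Choose the sign such that $t(\delta^-+\delta^+)\ge0$, and set $w=v_r$, $\beta_{[r]}=1$, and $\beta_{[r+1]}=0$. Everything except window $r+1$ is open. For this window, $\omega_{r+1}=0$, and (6) reads
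$$3(2\gamma-1)\in[-t\delta^+,\ t\delta^-].$$
The interval is nonempty, and one of its endpoints equals $3$ or $-3$. Hence, $\gamma=1$ or $\gamma=0$ satisfies the condition. □

By (1) and Lemmas 1 and 2, the instance is feasible over every domain (2) and satisfies
$$\kappa\ge\frac1{64\sqrt n\,M},\qquad \rho\le\frac1{256\,M^{r+2}}. \tag{7}$$

**Example 3.** For $r=4$, $k=2$, and $M=100$, System (4) has 11 inequalities in 10 variables. Over $\mathbb Z^{10}$, it satisfies $\kappa\ge4\cdot10^{-5}$ and $\rho\le4\cdot10^{-15}$.

We can now prove both theorems. We use that adding variables with zero coefficients does not change $\rho$ and does not decrease $\kappa$, because these variables can be set to zero.

*Proof of Theorem 1.* For $\theta=2$, we take Example 1. For $\theta\ge3$, we take (4) with $r=\theta-2$, $k=\lceil\log_2\theta\rceil$, and binary switches. This system has $\theta+1+2^k\le3\theta$ inequalities.

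In both cases, $t$ is continuous if $p\ge1$ and integer if $p=0$. The instance then has exactly $q$ general integer variables. We add the missing binary and continuous variables with zero coefficients. The bounds follow from Example 1 and (7). Letting $M\to\infty$ excludes every exponent below $\theta$. □

*Proof of Theorem 2.* Let $k=\lceil\log_2\theta\rceil$ and $r=\theta-5-k$, so that $r\ge1$ because $\theta\ge10$. We take (4) with general integer switches, which (2) permits. Then $(y,z)$ consists of $\theta-2$ integer variables. Treating $t$ and the missing variables as before gives the domain $\mathbb Z^q\times\mathbb R^p$. By (7), every admissible exponent is at least $r+2=\theta-3-k$. □

## 4. Optimality of the Construction

We now show that the gap cannot be larger than in Theorem 1.

**Theorem 3.** *Every problem (P) over $X=Y\times\mathbb Z^q\times\mathbb R^p$ satisfies*
$$\frac\rho\Gamma\ \ge\ \left(\frac{\kappa}{8(n+1)^{5/2}\,\Gamma}\right)^{\theta}.$$
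*Consequently, under the assumptions of Theorem 1, the smallest admissible exponent equals $\theta$.*

For the proof, we perturb (P) so that it becomes invariant along a suitable subspace. A solution of the perturbed problem is then moved close to the orthogonal complement of this subspace, while keeping its integer entries integral.

Let $h:=n+1$, $\nu:=q+p$, and $\Lambda:=\mathbb Z^q\times\mathbb R^p$. In the next two lemmas, we assume $\nu\ge1$ and $0<\eta\le1/2$, and we put
$$r:=\theta-2,\qquad N:=\sqrt h\,\big(2\sqrt h/\eta\big)^r .$$
We use Dirichlet's theorem in the following form, see Schmidt (1980, Chapter II). For $r$ real numbers and an integer $Q\ge2$, there is an integer $1\le a\le Q^r$ such that $a$ times each of the numbers is within $1/Q$ of an integer.

**Lemma 3.** *For every unit vector $v\in\mathbb R^\nu$, there are $\tau\in[1,N]$ and $\lambda\in\Lambda$ with $\|\tau v-\lambda\|\le\eta$.*

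*Proof.* Let $\mu:=1$ if $p\ge1$ and $\mu:=1/\|v\|_\infty$ if $p=0$. Then $1\le\mu\le\sqrt h$, and at most $r$ of the first $q$ entries of $\mu v$ are fractional. If $r=0$, take $\tau=\mu$ and $\lambda=\mu v$.

Otherwise, apply Dirichlet's theorem to these entries with $Q=\lceil\sqrt r/\eta\rceil\le2\sqrt h/\eta$, and take $\tau=a\mu$. The distance from $\tau v$ to $\Lambda$ is at most $\sqrt r/Q\le\eta$. □

**Lemma 4.** *Let $A$ be a matrix with $\nu$ columns and $\|A\|\le1$. There is a subspace $V\subseteq\mathbb R^\nu$ with the following properties:*

*(i) $\|Av\|\le4\eta\|v\|$ for all $v\in V$.*

*(ii) For every $v\in V$, there is $\lambda\in\Lambda$ with $\|A(v-\lambda)\|\le\nu\eta$ and $\|v-\lambda\|\le\nu N$.*

*(iii) $\|w\|\le(2N/\eta)\|Aw\|$ for all $w\in V^\perp$.*

*Proof.* Let $V_0$ be spanned by the eigenvectors of $A^TA$ with eigenvalue at most $(\eta/N)^2$. Let $L$ be the span of
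$$Z:=\{\lambda\in\Lambda:\ \|A\lambda\|\le2\eta,\ \|\lambda\|\le2N\},$$
let $\Pi$ be the orthogonal projection onto $L$, and set $V:=\Pi V_0$.

For a unit vector $v\in V_0$, the vector $\lambda$ from Lemma 3 satisfies $\|A\lambda\|\le\tau\eta/N+\eta\le2\eta$ and $\|\lambda\|\le N+\eta\le2N$. Thus, $\lambda\in Z$ and
$$\|v-\Pi v\|\le\|v-\lambda/\tau\|\le\eta. \tag{8}$$
It follows that $\|A\Pi v\|\le2\eta$ and $\|\Pi v\|\ge1/2$, which proves (i).

For (ii), expand $v\in V\subseteq L$ in a basis of $L$ chosen from $Z$. Rounding the coefficients to nearest integers gives a vector $\lambda\in\Lambda$. The difference $v-\lambda$ combines at most $\nu$ elements of $Z$ with coefficients in $[-1/2,1/2]$, which gives both bounds.

For (iii), let $w\in V^\perp$. By (8), every unit vector $v\in V_0$ satisfies $|w^Tv|=|w^T(v-\Pi v)|\le\eta\|w\|$. Hence, the component of $w$ in $V_0^\perp$ has norm at least $\|w\|/2$. The definition of $V_0$ gives $\|Aw\|\ge(\eta/N)\|w\|/2$. □

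*Proof of Theorem 3.* By scaling, we assume $\Gamma=1$, and we may assume $\kappa>0$. If $\nu=0$, lowering all right-hand sides by any $\alpha<\kappa$ leaves a feasible binary point. By (1), $\rho\ge\kappa/\sqrt h$, which suffices. So let $\nu\ge1$ and set
$$\eta:=\frac{\kappa}{4h^2}\le\frac1{4h^2}.$$
Write $x=(y,z)\in Y\times\Lambda$, and let $a_j$ be the part of $\bar a^j$ that belongs to $z$.

Among the rows $(\bar a^j,\bar b^j)$, choose a basis of their span with maximal volume. Let $B\subseteq J$ be its index set, so $1\le|B|\le h$. By Cramer's rule, every row is a combination of the basis rows with coefficients in $[-1,1]$. The matrix $A$ with rows $a_i^T/\sqrt h$, $i\in B$, therefore satisfies $\|A\|\le1$ and
$$|a_j^Tw|\le\sum_{i\in B}|a_i^Tw|\le h\|Aw\|,\qquad j\in J,\ w\in\mathbb R^\nu. \tag{9}$$

Take $V$ from Lemma 4, and let $P$ be the orthogonal projection onto $V^\perp$. Consider the linear system
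$$\sigma_j(y,Pz)\ \ge\ \eta\sum_{i\in B}\sigma_i(y,Pz)+h^2\eta,\qquad j\in J. \tag{10}$$
By (9) and Lemma 4(i), inserting $P$ changes each row by at most $4h\eta$. The sum changes it by at most $h\eta$, and the constant by $h^2\eta$. Since $h\ge2$, the total is less than $4h^2\eta=\kappa$. Hence, (10) has a solution $(y,z)\in X$.

Put $w:=Pz$, $v:=z-w$, and $T:=\sum_{i\in B}\sigma_i(y,w)$. Summing (10) over $B$ and using $|B|\eta<1$ shows $T>0$. Consequently, all $\sigma_j(y,w)$ are positive, and the vector $(\sigma_i(y,w))_{i\in B}$ has norm at most $T$.

Moreover, $a_i^Tw=\sigma_i(y,0)-\sigma_i(y,w)$ and $|\sigma_i(y,0)|\le\sqrt h$. This gives $\sqrt h\,\|Aw\|\le h+T$, and Lemma 4(iii) yields
$$\|w\|\le2\sqrt h\,N(1+T)/\eta .$$

Choose $\lambda$ for $v$ as in Lemma 4(ii), and let $\hat z:=z-\lambda=w+(v-\lambda)\in\Lambda$. By (9) and (10),
$$\sigma_j(y,\hat z)\ge\eta T+h^2\eta-h\nu\eta\ge\eta(1+T),\qquad j\in J.$$
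Since $\sqrt h+\nu N\le2hN\le N/\eta$, we also have
$$\|(y,\hat z,-1)\|\le\sqrt h+\nu N+\|w\|\le3\sqrt h\,N(1+T)/\eta .$$
Inserting $(y,\hat z)$ into (1), we obtain
$$\rho\ge\frac{\eta^2}{3\sqrt h\,N}=\frac{\eta^{r+2}}{3h\,(2\sqrt h)^r}\ge\left(\frac{\eta}{2\sqrt h}\right)^{r+2}=\left(\frac{\kappa}{8h^{5/2}}\right)^{\theta}.$$
The last statement follows from Theorem 1. □

## 5. Conclusion

We compared the RRF of a MIP with its consistency radius for a common uncertainty set with zero in its interior. For the unit ball and $\Gamma=1$, the RRF locates the consistency radius in the interval
$$\rho\ \le\ \kappa\ \le\ 8(n+1)^{5/2}\rho^{1/\theta},\qquad\theta=q+1+\min\{p,1\}.$$
Our instances show that the exponent cannot be improved once $3+\lceil\log_2\theta\rceil$ binary variables with safe bounds are present. Each general integer variable raises $\theta$ by one, whereas all continuous variables together raise it only by one. Thus, a very small RRF of a MIP with unbounded variables is weak evidence that the model is close to infeasible.

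If nothing is safe, we determined the optimal exponent only up to the additive term $3+\lceil\log_2\theta\rceil$. This term counts the switches in our construction, and we do not know whether a loss that grows with $\theta$ is necessary. Example 2 shows that arbitrary lower-dimensional uncertainty sets admit no reverse inequality. It remains open which patterns of safe variables and constraints preserve one.
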